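# When Single Terms Generate the Integer Hull of a Polynomial Covering Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g$ be a polynomial with non-negative coefficients and no constant term, and consider the non-negative integer solutions of $g(x)\ge r$. We ask when, for every $r>0$, their convex hull is generated by solutions in which a single term of $g$ reaches $r$. Tawarmalani, Richard and Chung proved this property for $\sum_i x_iy_i$. We determine all quadratic polynomials that have it. For a sum of products $a_{uv}x_ux_v$ with $u\ne v$, it holds exactly when the graph of products is triangle-free, products that share a variable have equal coefficients, and the largest coefficient is at most four times the smallest. We also determine, in every degree, all sums of monomials in disjoint variables that have the property. For multilinear monomials of degree $d$, the constant four becomes $d^d$. The proofs rest on a convex extension theorem for integer variables and on a version of Mantel's theorem with vertex costs. For every quadratic with the property, we describe the convex hull without new variables and, for rational data, show that separation takes polynomial time.

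## 1 Introduction and Motivation

Constraints of the form $g(x)\ge r$, where $g$ is a polynomial with non-negative coefficients, model demands that are met by products of decisions. In the trim-loss problem, for example, the output of a cutting pattern is multiplied by the number of times the pattern is used; see Harjunkoski et al. [6]. Tawarmalani, Richard and Chung [12, 13] showed that many such sets can be convexified by combining the convex hulls of their restrictions to orthogonal subspaces. Their construction needs the *convex extension property*, which says that these restrictions generate the closed convex hull of the whole set.

For continuous variables, the property follows from a scaling argument in which the sizes of the coefficients play no role [12, Theorem 2.14]. Scaling does not preserve integrality. Nevertheless, a separate computation [12, Propositions 2.10 and 2.11] establishes the property for the pure-integer constraint $\sum_i x_iy_i\ge r$.

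To see that coefficients now matter, consider
$$S=\{(x_1,y_1,x_2,y_2)\in\mathbb Z_+^4 \mid 5x_1y_1+x_2y_2\ge126\}.$$
If only the first product is used, then $x_1+y_1\ge11$. If only the second is used, then $x_2+y_2\ge23$. Combining the two restrictions gives
$$\frac{x_1+y_1}{11}+\frac{x_2+y_2}{23}\ge1 .$$
This inequality is not valid, since its left-hand side equals $252/253$ at $(5,5,1,1)\in S$. We will show that, if $5$ is replaced by any number in $[1,4]$, no such failure occurs for any right-hand side.

On the other hand, the terms need not involve disjoint variables. We will also show that every vertex of the integer hull of
$$x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1\ge r \tag{1}$$
uses only one of the five products.

These examples raise the question studied here: *for which polynomials can the sum of the terms be replaced by their maximum without changing the integer hull, whatever the right-hand side?* We answer it for all quadratic polynomials and for all sums of monomials in disjoint variables. Throughout, coefficients are non-negative and variables have no upper bounds.

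To our knowledge, $\sum_i x_iy_i$ is the only pure-integer family with several nonlinear terms for which the property was known. Later work has mostly concerned bounded variables. Chung et al. [3] and Rahman and Mahajan [11] treat mixed-integer bilinear covering sets, Gu et al. [5] treat continuous separable ones, and Oh and Yang [9] treat continuous products with a common variable. Balog and Bárány [1] count the vertices of the integer hull of a single product. On the graph-theoretic side, the shifting argument of Motzkin and Straus [8] reduces a continuous problem such as (1) to one edge, but it produces fractional values. In the weighted Turán problems of Bennett et al. [2], vertex weights determine the values of edges, whereas here they are costs.

In Section 2, we prove a convex extension theorem for sums of forms in disjoint integer variables and classify sums of disjoint monomials. In Section 3, we allow terms to share variables, prove Mantel's theorem with costs, and classify quadratic polynomials. In Section 4, we derive the convex hulls, discuss separation, and examine what survives outside the classification. We conclude in Section 5.

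## 2 Convex Extensions over the Integers

In the following, every polynomial is nonzero, has non-negative real coefficients, and has no constant term. A *term* is a monomial together with its positive coefficient, and a *form* is a homogeneous polynomial. We write $|x|$ for the sum of the coordinates of $x\ge0$. For $r>0$, let
$$S(g,r)=\{x\in\mathbb Z_+^V\mid g(x)\ge r\},\qquad P(g,r)=\operatorname{conv}S(g,r).$$
The set $S(g,r)$ is closed upwards and has finitely many minimal points. Hence $P(g,r)$ is a polyhedron with recession cone $\mathbb R_+^V$. Each of its vertices is a minimal point of $S(g,r)$ and is the unique minimizer of some cost vector $c>0$.

For a form $f$, define
$$\Lambda(f)=\max\{f(z)\mid z\ge0\text{ real},\ |z|=1\},\qquad \nu(f)=\min\{f(z)\mid z\ge 0\text{ integer},\ f(z)>0\}.$$

**Theorem 2.1.** *Let $g=g_1(z_1)+\dots+g_n(z_n)$, where $n\ge2$ and the $g_i$ are forms in disjoint blocks of variables. Assume that:*

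*(C1) the forms $g_i$ have a common degree $d$,*

*(C2) $\Lambda(g_i)\le\nu(g_j)$ whenever $i\ne j$.*

*Then, for every $r>0$, each vertex of $P(g,r)$ has exactly one nonzero block. If no two terms of $g$ involve exactly the same set of variables, then (C1) and (C2) are also necessary for this conclusion.*

We comment on the statement before proving it. The conclusion is the convex extension property of [12, Definition 2.9] for the sets $S(g,r)$. Condition (C2) limits the imbalance between blocks. Without it, a weak block can cheaply supply the last small part of the demand, as in the set $S$ of Section 1.

*Proof.* We first prove sufficiency. If $d=1$, then (C2) makes all coefficients equal and the result is clear. Let $d\ge2$, and suppose that a vertex $x$ has two nonzero blocks $z$ and $w$, with forms $f$ and $h$. Since $x$ is minimal, both $F=f(z)$ and $H=h(w)$ are positive. Assume $F\ge H$, and let $k\ge1$ be the integer with
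$$k^dH<F+H\le(k+1)^dH .$$

Claim: We can write $z=z^1+\dots+z^k$, where each $z^j$ is a non-negative integer vector with $f(z+z^j)\ge F+H$.

For $k=1$ this holds because $f(2z)\ge2F$. Let $k\ge2$. The partial derivatives of $f$ are non-decreasing on the orthant. Therefore, for $0\le u\le z$,
$$f(z+u)-F\ \ge\ \nabla f(z)\cdot u\ \ge\ F-f(z-u). \tag{2}$$
Regard $z$ as a collection of $|z|$ units, and give each unit of coordinate $v$ the weight $\partial_vf(z)$. By (2), it suffices to divide the units into $k$ groups, each of weight at least $H$.

Call a unit *heavy* if its weight is at least $H$, and *light* otherwise. If there are at least $k$ heavy units, we are done. Suppose there are $l<k$, and let $u$ be the vector of light units. By (C2), $f(z-u)\le\Lambda(f)l^d\le Hl^d$. By (2), the light units have total weight at least
$$F-Hl^d>(k^d-l^d-1)H\ge\bigl(2(k-l)-1\bigr)H .$$
Form $k-l-1$ groups in turn, adding light units to each until its weight first reaches $H$. Each of these groups weighs less than $2H$. The remaining light units therefore weigh more than $H$, and they form one more group. The heavy units form $l$ singleton groups. This proves the claim.

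Now observe that
$$(z,w)=\frac1{k+1}\Bigl[\bigl(0,(k+1)w\bigr)+\sum_{j=1}^k(z+z^j,0)\Bigr].$$
With the other blocks of $x$ unchanged, all $k+1$ points on the right are feasible and differ from $x$. Hence $x$ is not a vertex, a contradiction.

We next prove necessity. If (C1) or (C2) fails, there are two blocks, with forms $f$ and $h$, such that either $\deg f>\deg h$, or the degrees agree and $\Lambda(f)>\nu(h)$. Let $e=\deg h$ and $b=\nu(h)$. The value $b$ is attained at the indicator vector $w$ of a set $T$ that is inclusion-minimal among the variable sets of the terms of $h$. By the hypothesis on terms, the restriction of $h$ to $T$ is a single term $b\prod_{v\in T}y_v^{\beta_v}$.

Let $z^N$ maximize $f$ over the non-negative integer points with $|z|\le N$, and put $r=f(z^N)+b$. As $N\to\infty$, we have $f(z^N)/N^{\deg f}\to\Lambda(f)$, so $(r/b)^{1/e}/N$ tends to a limit in $(1,\infty]$. Fix $\tau\in(0,1)$ and $N$ with $\tau(r/b)^{1/e}>N+1$.

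Consider the face of $P(g,r)$ on which only the variables of $f$ and those in $T$ may be nonzero. Assign cost $1$ to the former and cost $\tau\beta_v/e$ to $y_v$. The feasible point $(z^N,w)$ costs at most $N+\tau$. A feasible integer point that uses only the first block costs at least $N+1$. By the weighted AM–GM inequality, one that uses only $T$ costs at least $\tau(r/b)^{1/e}>N+1$. An optimal vertex of this face therefore has two nonzero blocks. ∎

We now name the property that we wish to classify.

**Definition 2.2.** *A polynomial $g$ is* term-generated *if, for every $r>0$, each vertex $x$ of $P(g,r)$ satisfies $t(x)\ge r$ for some term $t$ of $g$.*

Equivalently, $P(g,r)$ is always the convex hull of $\{x\in\mathbb Z_+^V\mid \max_t t(x)\ge r\}$. Since vertices are the unique minimizers of positive cost vectors, it is also equivalent to require that
$$\max_{x\in\mathbb Z_+^V,\ c\cdot x\le C}g(x)\;=\;\max_t\ \max_{x\in\mathbb Z_+^V,\ c\cdot x\le C}t(x)\qquad\text{for all }c>0,\ C>0. \tag{3}$$
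Setting variables to zero selects a face of $P(g,r)$. Hence every nonzero restriction of a term-generated polynomial to a subset of its variables is term-generated.

**Corollary 2.3.** *Let $g=\sum_{i=1}^n a_i\prod_v z_{iv}^{\beta_{iv}}$ be a sum of $n\ge2$ terms in disjoint variables, with positive integer exponents. Then $g$ is term-generated if and only if all terms have the same degree $d$ and*
$$a_i\prod_v\Bigl(\frac{\beta_{iv}}d\Bigr)^{\beta_{iv}}\le a_j\qquad\text{for all }i\ne j .$$
*For multilinear terms of degree $d$, the condition is $\max_i a_i\le d^d\min_i a_i$.*

*Proof.* By the AM–GM inequality, the left-hand side is the value of $\Lambda$ for the $i$th term. The right-hand side is the value of $\nu$ for the $j$th term. Apply Theorem 2.1. ∎

The case of two bilinear terms with $a_1=a_2=1$ is Proposition 2.10 of [12].

## 3 Quadratic Covering Sets with Shared Variables

In this section, we classify the term-generated quadratic polynomials. The main step is the following statement about graphs, in which $c(U)$ denotes $\sum_{v\in U}c_v$.

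**Theorem 3.1.** *Let $H=(V,E)$ be a triangle-free graph with $m\ge1$ edges and positive vertex costs $c$. Then there are an edge $uv$ and positive integers $s_u,s_v$ such that*
$$s_us_v\ge m\qquad\text{and}\qquad c_us_u+c_vs_v\le c(V).$$

For unit costs, this is Mantel's bound $m\le\lfloor|V|^2/4\rfloor$. For general costs, the shifting argument of [8] gives real $s_u$ and $s_v$. The theorem says that integrality can be had at no extra cost.

We will decompose $H$ into pieces, each of which behaves like a point in the plane, and compare these points with the polygon
$$Q_m=\operatorname{conv}\{(x,y)\in\mathbb Z_+^2\mid xy\ge m\}.$$
We begin with two estimates for points outside $Q_m$, where $m$ is a positive integer.

**Lemma 3.2.** *Let $1\le x\le y$ and $(x,y)\notin Q_m$. Put $n=\lfloor x\rfloor$ and $M=\lfloor x+y\rfloor$. Then:*

*(a) $m\ge n(M-n)+1$,*

*(b) $y-1<(m-1)\dfrac{2n+1-x}{n(n+1)}$,*

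*(c) $xy<\frac43m$.*

*Proof.* (a) Suppose $n(M-n)\ge m$. If $M-n\le y$, then $(x,y)\ge(n,M-n)\in Q_m$. Otherwise $M-n\ge n+1$, so $(n+1)(M-n-1)\ge n(M-n)$. By convexity, $(x,y)\ge(x,M-x)\in Q_m$. Both cases contradict $(x,y)\notin Q_m$.

(b) For a positive integer $j$, the point $(j,1+(m-1)/j)$ lies in $Q_m$ because $\lceil m/j\rceil\le1+(m-1)/j$. Interpolate between $j=n$ and $j=n+1$.

(c) If $M=2n$, then (a) gives $xy<(n+\frac12)^2<\frac43(n^2+1)\le\frac43m$. Otherwise $M>2n$, and (a) gives $m\ge n^2+n+1$. Put $\phi=x(2n+1-x)/(n(n+1))$, so that $\phi\le\frac98$. By (b),
$$xy<x+(m-1)\phi=x(2n+2-x)+(m-n^2-n-1)\phi .$$
Since $x(2n+2-x)\le(n+1)^2\le\frac43(n^2+n+1)$, the right-hand side is at most $\frac43m$. ∎

The next estimate is needed when one piece of the graph outweighs all the others together.

**Lemma 3.3.** *Let $p\le q$ be positive integers, let $0<\mu<\frac12$, and put $(x,y)=(p,q)/(1-\mu)$. If $\mu(x+y)\ge2$ and $(x,y)\notin Q_m$, then $m-py\ge\frac43\mu^2m$.*

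*Proof.* Put $\xi=\mu x=x-p$ and $\eta=\mu y=y-q$. Then $\xi<p$ and $\xi+\eta\ge2$. We use the notation and parts (a) and (b) of Lemma 3.2. Note that $M\ge p+q+2$.

**Case 1:** $p=1$. Here $n=1$, and (a) gives $m\ge4$. By (b), $m-y>(m-1)\xi/2\ge m\xi/3$. This suffices because $\mu^2=\xi^2/(1+\xi)^2\le\xi/4$.

**Case 2:** $p\ge2$ and $\xi<1$. Here $n=p$. If $m\ge xy$, then $py=(1-\mu)xy\le(1-\mu)m$, and the result follows from $\mu\ge\frac43\mu^2$. Otherwise $\mu^2m<\xi\eta$, so it suffices to show that $m-py\ge\frac43\xi\eta$.

If $\eta\le\frac32$, then (a) gives
$$m-py\ge1+p(2-\eta)\ge2>\tfrac43\xi\eta .$$
If $\eta>\frac32$, then $\xi(y-1)=\eta p+\xi(\eta-1)\ge\eta p$. Also, $p^2/(p+1-\xi)\ge p-1+\xi$. Hence (b) gives
$$m-py>1-p+\frac{p\,\xi(y-1)}{p+1-\xi}\ge(\eta-1)(p-1)+\xi\eta\ge\frac\eta3+\xi\eta\ge\tfrac43\xi\eta .$$

**Case 3:** $\xi\ge1$. Write $\xi=a+\theta$ with $a=\lfloor\xi\rfloor$. Then $n=p+a\ge2a+1$. Put $\Psi=na-\frac43\mu^2n^2$. We show that
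$$\Psi\ge0\qquad\text{and}\qquad\Psi+\tfrac23\ge p(1-\theta). \tag{4}$$
For the first inequality, use $\mu<\frac12$ and $\mu<(a+1)/(n+1)$. If $a\ge2$, then $\frac43\mu^2n<\frac23(a+1)\le a$. If $a=1$, then $n\ge3$ and $\frac43\mu^2n<16n/(3(n+1)^2)\le1$.

For the second, let $u(s)=s/(p+s)$, so that $\mu=u(\xi)$. For $s\ge a$, the derivative of $u^2$ is $2u(1-u)/(p+s)\le1/(2n)$. Hence $\mu^2n^2\le a^2+n\theta/2$. Using $p=n-a$ and then $n\ge2a+1$, we obtain
$$\begin{aligned}\Psi+\tfrac23-p(1-\theta)&\ge n\bigl(a-1+\tfrac\theta3\bigr)+a(1-\theta)-\tfrac43a^2+\tfrac23\\&\ge\tfrac13\bigl(2a^2-1-\theta(a-1)\bigr)>0 .\end{aligned}$$
This proves (4).

Let $y'=M-n$. Then $y'\ge n$ and $y<y'+1-\theta$. By (a), the bound $1-\frac43\mu^2>\frac23$, and (4),
$$m\bigl(1-\tfrac43\mu^2\bigr)\ge ny'\bigl(1-\tfrac43\mu^2\bigr)+\tfrac23=py'+\frac{y'}n\Psi+\tfrac23\ge p(y'+1-\theta)>py .$$
This completes the proof. ∎

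For $x,y>0$, define $\gamma(x,y)=\max\{\lambda>0\mid(x,y)/\lambda\in Q_m\}$. This function is positively homogeneous, concave, symmetric and non-decreasing, and $(x,y)\in Q_m$ exactly when $\gamma(x,y)\ge1$. Concavity and symmetry give
$$\gamma(x,y)\le\tfrac12(x+y)\,\gamma(1,1). \tag{5}$$

**Proposition 3.4.** *Let $(p_1,q_1),\dots,(p_k,q_k)$ satisfy $1\le p_i\le q_i$. Assume that each pair is integral or is componentwise at most another pair in the list. If*
$$m\le\sum_{i\le j}\min\{p_iq_j,\ p_jq_i\}, \tag{6}$$
*then $\sum_i\gamma(p_i,q_i)\ge1$.*

*Proof.* Suppose that $\Gamma=\sum_i\gamma(p_i,q_i)<1$. Put $\lambda_i=\gamma(p_i,q_i)/\Gamma$ and $(x_i,y_i)=(p_i,q_i)/\lambda_i$. Then $\sum_i\lambda_i=1$ and $\gamma(x_i,y_i)=\Gamma$, so no $(x_i,y_i)$ lies in $Q_m$. By Lemma 3.2(c),
$$\min\{p_iq_j,p_jq_i\}=\lambda_i\lambda_j\min\{x_iy_j,x_jy_i\}\le\lambda_i\lambda_j\sqrt{x_iy_ix_jy_j}<\tfrac43m\lambda_i\lambda_j. \tag{7}$$
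Summing and using (6) gives $1<\frac23(1+\sum_i\lambda_i^2)$. Thus $\max_i\lambda_i\ge\sum_i\lambda_i^2>\frac12$.

Reindex so that $\lambda_1>\frac12$, and write $p,q,x,y$ for $p_1,q_1,x_1,y_1$. Since $\gamma$ is non-decreasing, no other pair dominates $(p,q)$, so this pair is integral. If $k=1$, then (6) gives $(p,q)\in Q_m$, a contradiction. Hence $k\ge2$, and $\mu=1-\lambda_1$ lies in $(0,\frac12)$. By (5),
$$\Gamma=\gamma(x,y)\le\tfrac12(x+y)\,\gamma(p_2,q_2)\le\tfrac12(x+y)\,\mu\Gamma .$$
Therefore $\mu(x+y)\ge2$, and Lemma 3.3 applies.

Since $\gamma(x_j,y_j)=\gamma(x,y)$, each $j$ satisfies $x_j\le x$ or $y_j\le y$. It follows that $\min\{xy_j,x_jy\}\le xy$. The terms of (6) with $i=1$ thus sum to at most $\lambda_1xy=py$. By (7), the other terms sum to less than $\frac43\mu^2m$. Hence $m<py+\frac43\mu^2m$, contrary to Lemma 3.3. ∎

The pairs $(p_i,q_i)$ will come from the bottleneck decomposition of Wu and Zhang [14]. We include a proof of the version that we need.

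**Lemma 3.5.** *Let $H=(V,E)$ be a graph without isolated vertices. There are a partition $V_1,\dots,V_k$ of $V$ and numbers $1\le p_i\le q_i$, with $p_i+q_i=|V_i|$ and $p_1/q_1<\dots<p_k/q_k$, such that:*

*(i) there is a random ordered edge $(u,v)$ of $H[V_i]$ with $p_i\Pr(u=w)+q_i\Pr(v=w)=1$ for all $w\in V_i$,*

*(ii) if $p_i<q_i$, there is a set $A_i\subseteq V_i$ of size $p_i$ that contains an end of every edge of $H[V_i\cup\dots\cup V_k]$ meeting $V_i$.*

*Proof.* Let $\mathcal N(B)$ be the set of vertices with a neighbor in $B$. Let $\rho$ be the minimum of $|\mathcal N(B)|/|B|$ over nonempty sets $B$, so that $0<\rho\le1$. Take a largest minimizer $B$ and put $A=\mathcal N(B)$. Every $B'\subseteq B$ satisfies $|\mathcal N(B')|/|A|\ge|B'|/|B|$. By the fractional form of Hall's theorem, there is a random ordered edge $(u,v)$ with $u$ uniform on $A$ and $v$ uniform on $B$.

If $\rho=1$, then $A=B=V$, and we take one part with $p_1=q_1=|V|/2$.

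Let $\rho<1$ and $D=A\cap B$. The set $B\setminus D$ is nonempty, and its neighbors lie in $A\setminus D$. If $D$ were nonempty, this set would have ratio less than $\rho$. So $A$ and $B$ are disjoint. Take $V_1=A\cup B$, $A_1=A$ and $(p_1,q_1)=(|A|,|B|)$.

For nonempty $B'\subseteq V\setminus V_1$, the set $B\cup B'$ has ratio greater than $\rho$, by the choice of $B$. As $B'$ has no neighbor in $B$, this gives $|\mathcal N(B')\setminus V_1|>\rho|B'|$. Thus $H-V_1$, if nonempty, has no isolated vertices and has a larger minimum ratio. The result follows by induction. ∎

*Proof of Theorem 3.1.* Delete isolated vertices and apply Lemma 3.5. By (i), an independent set $I\subseteq V_j$ satisfies
$$|I|=p_j\Pr(u\in I)+q_j\Pr(v\in I)\le q_j .$$
Since $H$ is triangle-free, every vertex has at most $q_j$ neighbors in $V_j$.

For $i\le j$, let $e_{ij}$ count the edges with one end in $V_i$ and the other in $V_j$. If $p_i<q_i$, then (ii) gives $e_{ij}\le p_iq_j$. Otherwise $i=j=k$, and $e_{kk}\le|V_k|q_k/2=p_kq_k$. Since $p_iq_j\le p_jq_i$ for $i\le j$, inequality (6) holds.

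Claim: $\sum_i\gamma(p_i,q_i)\ge1$.

Proposition 3.4 applies directly unless $p_k=q_k=s+\frac12$ for an integer $s\ge1$ and $p_j\le s$ for all $j<k$. In that case $e_{kk}\le s(s+1)$, because $e_{kk}$ is an integer. For $j<k$, we also have $e_{jk}\le p_j(s+1)\le q_js$, because $q_j\ge p_j+1$. So (6) remains true when the last pair is replaced by $(s,s+1)$. Proposition 3.4 applies to the new list, and $\gamma(s,s+1)\le\gamma(p_k,q_k)$ by (5). This proves the claim.

By the claim, some $i$ satisfies $\gamma(p_i,q_i)\ge c(V_i)/c(V)$. By (i), the expectation of $p_ic_u+q_ic_v$ is $c(V_i)$, so some ordered edge $(u,v)$ has $p_ic_u+q_ic_v\le c(V_i)$. Under the costs $(c_u,c_v)$, the point $(p_i,q_i)/\gamma(p_i,q_i)\in Q_m$ costs at most $c(V)$. The same is then true of some vertex $(s_u,s_v)$ of $Q_m$. ∎

We can now state the classification. Write a polynomial of degree two as
$$g(x)=\sum_{uv\in E}a_{uv}x_ux_v+\sum_{v\in L}a_{vv}x_v^2+\sum_{v\in V}b_vx_v, \tag{8}$$
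where $G=(V,E)$ is a simple graph, $L\subseteq V$, and $b\ge0$. The displayed coefficients $a$ are positive, and those not displayed are taken to be zero. We assume that every variable occurs in $g$.

**Theorem 3.6.** *A polynomial (8) of degree two is term-generated if and only if $b=0$ and there is a $\delta>0$ such that:*

*(Q1) $a_{vv}=\delta$ for all $v\in L$, and every edge that meets $L$ lies inside $L$ and has coefficient at most $2\delta$,*

*(Q2) $G-L$ is triangle-free, and its coefficients are constant on each connected component,*

*(Q3) the coefficients of $G-L$ lie in $[\delta,4\delta]$.*

*Proof.* We first prove sufficiency. The polynomial splits into forms in disjoint variables: one for $L$, if $L\neq\emptyset$, and one for each component of $G-L$.

The form on $L$ is at most $\delta|x|^2$, so it has $\Lambda=\nu=\delta$. It satisfies (3), because all units can be moved to the cheapest variable.

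A component with coefficient $a$ has $\nu=a$. It has $\Lambda=a/4$ by the Motzkin–Straus theorem [8] for triangle-free graphs. To verify (3), take an integer point $x$ of positive value and replace each vertex $v$ by $x_v$ nonadjacent copies of cost $c_v$. The resulting graph is triangle-free, has $\sum_{uv} x_ux_v$ edges, and has total cost $c\cdot x$. Theorem 3.1 gives a point on one edge with no smaller value and no larger cost.

Thus each form is term-generated. If there are several, (Q3) implies (C2), and Theorem 2.1 shows that $g$ is term-generated.

We next prove necessity by applying (3) to restrictions of $g$. Dividing (3) by $C^2$ and letting $C\to\infty$ shows that the quadratic part of each restriction satisfies (3) with real variables and $C=1$. Steps 1 and 2 use this real version.

Step 1: If $uv\in E$ and $u\in L$, then $a_{uv}^2\le4a_{uu}a_{vv}$. In particular, $v\in L$.

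Suppose not. Restrict to $\{u,v\}$, put $c_u=\sqrt{a_{uu}}$, and choose $c_v$ with
$$\max\Bigl\{\sqrt{a_{vv}},\ \frac{a_{uv}}{4c_u}\Bigr\}<c_v<\frac{a_{uv}}{2c_u}.$$
Each quadratic term is at most $1$ when $c\cdot x\le1$. At $((1-\varepsilon)/c_u,\varepsilon/c_v)$, their sum is at least $(1-\varepsilon)^2+\varepsilon(1-\varepsilon)a_{uv}/(c_uc_v)$. This exceeds $1$ for small $\varepsilon>0$.

Step 2: $G-L$ has no triangle.

On a triangle, choose positive costs with $4c_uc_v=a_{uv}$ for all three edges. Each product term is at most $1$ when $c\cdot x\le1$. At $x_v=1/(3c_v)$, their sum is $\frac43$.

Step 3: $b=0$.

Suppose $b_w>0$. If $w\in L$, then the restriction to $w$ violates (3) with $c_w=C=1$. If $w\notin L$ has a neighbor $u$, then $u\notin L$ by Step 1. Restrict to $\{u,w\}$, with unit costs and $C=2N$. For a large integer $N$, the right-hand side of (3) is $a_{uw}N^2$, which is less than the value at $(N,N)$.

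So no variable occurs in both a linear and a quadratic term. Choose a quadratic term $t$, taking a square if there is one. Then $t+b_wx_w$ is a restriction of $g$, contrary to Corollary 2.3.

Step 4: All squares have the same coefficient.

Suppose $a_{uu}>a_{vv}>0$, and restrict to $\{u,v\}$. Choose $\tau$ with $\max\{\frac12,\sqrt{a_{vv}/a_{uu}}\}<\tau<1$. Take $(c_u,c_v)=(1,\tau)$ and $C=N+\tau$, where $N$ is an integer. By Step 1, $a_{uv}\le 2a_{uu}$. The possible terms are therefore bounded by $a_{uu}N^2$, $a_{vv}C^2/\tau^2$ and $a_{uu}C^2/(2\tau)$. For large $N$, the first bound is the largest. The value at $(N,1)$ exceeds it.

Step 5: Adjacent edges of $G-L$ have equal coefficients.

Suppose $a_{uv}>a_{uw}>0$. By Step 2, the restriction to $\{u,v,w\}$ is $x_u(a_{uv}x_v+a_{uw}x_w)$. With costs $(6,3,2)$ and $C=11$, the right-hand side of (3) is $\max\{a_{uv},2a_{uw}\}$. This is less than the value at $(1,1,1)$.

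Finally, let $\delta$ be the common coefficient of the squares if $L\ne\emptyset$, and the smallest edge coefficient otherwise. Steps 1, 2, 4 and 5 give (Q1) and (Q2). If $L\ne\emptyset$, apply Corollary 2.3 to a square and an edge of $G-L$ with coefficient $a$. This gives $\delta\le a$ and $a/4\le\delta$. If $L=\emptyset$, apply it to an edge of coefficient $\delta$ and an edge in another component. In both cases (Q3) follows. ∎

In particular, a bilinear form $x^{T}Ay$ with $A\ge0$ is term-generated exactly when the nonzero entries in each row and in each column are equal, and no entry exceeds four times a nonzero entry.

## 4 Convex Hulls and Computational Consequences

We now turn Theorem 3.6 into an inequality description in the original variables. The coefficients come from the polygon $Q_m$.

For $0\le a\le1$, let $\varphi_m(a)$ be the maximum of $(1-ax)/y$ over the vertices $(x,y)$ of $Q_m$. This function is piecewise linear and decreases strictly from $1$ to $0$. For $a,b\in[0,1]$, the inequality $ax+by\ge1$ is valid for $Q_m$ exactly when $b\ge\varphi_m(a)$. By the symmetry of $Q_m$, the function $\varphi_m$ is its own inverse. Its breakpoints, its fixed point, and the endpoints $0$ and $1$ can therefore be listed as
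$$0=\alpha^m_{-J_m}<\dots<\alpha^m_0<\dots<\alpha^m_{J_m}=1,\qquad\text{with }\varphi_m(\alpha^m_j)=\alpha^m_{-j}.$$

**Theorem 4.1.** *Let $g$ satisfy the conditions of Theorem 3.6, and let $r>0$. For $v\notin L$, put $m_v=\lceil r/a\rceil$, where $a$ is the coefficient of the component containing $v$. Then $P(g,r)$ is described by $x\ge0$ and the inequalities*
$$\sum_{v\in L}\frac{x_v}{\lceil\sqrt{r/\delta}\,\rceil}+\sum_{v\notin L}\alpha^{m_v}_{\pi_v}x_v\ge1, \tag{9}$$
*where $\pi$ ranges over the integer labelings of $V\setminus L$ with $|\pi_v|\le J_{m_v}$ for every $v$ and $\pi_u+\pi_v\ge0$ for every edge $uv$ of $G-L$.*

*Proof.* The polyhedron $P(g,r)$ is described by $x\ge0$ and its valid inequalities $c\cdot x\ge1$ with $c\ge0$. As the variables are integers, we may assume $c\le1$. By Theorem 3.6, validity can be checked one term at a time. The resulting conditions are
$$c_v\ge1/\lceil\sqrt{r/\delta}\,\rceil\quad(v\in L),\qquad c_v\ge\varphi_{m_u}(c_u)\quad(uv\text{ an edge of }G-L).$$
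A product inside $L$ adds no condition, since it is at most $\delta(x_u+x_v)^2$. In particular, (9) is valid.

Conversely, let $c$ satisfy these conditions. Extend $j\mapsto\alpha^m_j$ to real $j\in[-J_m,J_m]$ by linear interpolation. The identity $\varphi_m(\alpha^m_j)=\alpha^m_{-j}$ remains true. For $v\notin L$, write $c_v=\alpha^{m_v}_{s_v}$. The edge conditions become $s_u+s_v\ge0$.

We apply standard threshold rounding. Let $U$ be uniform on $[0,1)$, and put $\pi_v=\operatorname{sign}(s_v)\lfloor|s_v|+U\rfloor$. The rounding map is odd and non-decreasing, so $\pi$ is an admissible labeling. The expectation of $\alpha^{m_v}_{\pi_v}$ is $c_v$. Hence $c\cdot x\ge1$ follows from $x\ge0$ and an average of inequalities (9). ∎

When $g=\sum_i x_iy_i$, this gives the description in [12, Proposition 2.11].

**Example 4.2.** For $m=10$, the facets in [12, Example 2.12] give $(\alpha_{-2},\dots,\alpha_2)=(0,\frac1{15},\frac17,\frac13,1)$. For the five-cycle (1) with $r=10$, the labeling $(-1,1,0,0,1)$ yields
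$$\tfrac1{15}x_1+\tfrac13x_2+\tfrac17x_3+\tfrac17x_4+\tfrac13x_5\ge1 .$$

The separation procedure in [12] lists the facets of $Q_m$ and takes pseudo-polynomial time. There are on the order of $m^{1/3}\log m$ such facets [1], but it is not necessary to list them.

**Corollary 4.3.** *For rational $r>0$ and rational $g$ satisfying the conditions of Theorem 3.6, linear optimization and separation over $P(g,r)$ take time polynomial in the binary input size.*

*Proof.* If a cost is negative, the minimum is unbounded. Otherwise, it suffices to solve one problem for each term. Each is an integer program in at most two variables over a convex set given by quadratic inequalities. Integer linear optimization over convex semialgebraic sets of fixed dimension and degree takes polynomial time [7]. The vertices of $P(g,r)$ have polynomial encoding length, so the polynomial equivalence of optimization and separation [4] completes the proof. ∎

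Some condition on the coefficients is needed for tractability. With a large cost on $x_0$, minimizing over $x_0\sum_i a_ix_i\ge r$ is the NP-hard integer covering knapsack problem. Single terms still give a good approximation.

**Proposition 4.4.** *Let $g=\sum_{uv\in E}a_{uv}x_ux_v$, where the graph is triangle-free and the positive coefficients are arbitrary. For $c>0$ and $r>0$, the cheapest integer solution in which a single term reaches $r$ costs at most $\frac32$ times the minimum over $S(g,r)$. The constant is best possible.*

*Proof.* Start from an optimal point and shift as in [8]. If two nonadjacent variables are positive, then $g$ is affine in this pair. We can therefore reduce one of them to zero and increase the other, at constant cost, without decreasing $g$. Positive coordinates remain at least $1$. The process ends on one edge $uv$, with real values $x,y\ge1$ such that $a_{uv}xy\ge r$.

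It suffices to show that $\frac32(x,y)\in Q_m$ for $m=\lceil xy\rceil$. For $m\le2$, this follows from $(\frac32,\frac32)\in Q_2$. For $m\ge3$, we have $\frac94xy>\frac94(m-1)>\frac43m$, and Lemma 3.2(c) applies.

For sharpness, take $x_1y_1+\varepsilon x_2y_2\ge1+\varepsilon$. Assign cost $1$ to $x_1,y_1$ and cost $\frac32\sqrt\varepsilon$ to $x_2,y_2$. The all-ones point costs $2+3\sqrt\varepsilon$, while every single-term solution costs at least $3$. ∎

When triangles are present, the continuous shifting argument ends on a clique. Our results determine when the same holds over the integers. A *paw* is a triangle with one pendant edge.

**Proposition 4.5.** *Let $g=\sum_{uv\in E}x_ux_v$ for a graph $G$ with at least one edge. The vertices of $P(g,r)$ are supported on cliques for every $r>0$ if and only if $G$ has no induced paw.*

*Proof.* On an induced paw, consider $x_0(x_1+x_2+x_3)+x_1x_2\ge10$, with cost $0.9$ on $x_3$ and cost $1$ on the other variables. The feasible point $(3,1,1,1)$ costs $5.9$. A solution on the triangle needs at least six units, and one on the pendant edge needs at least seven. Both cost at least $6$, so some vertex is not supported on a clique.

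Conversely, Olariu [10] proved that each component of a graph without an induced paw is triangle-free or complete multipartite. The form of a component with an edge has $\Lambda\le\frac12$ and $\nu=1$. By Theorem 2.1, each vertex of $P(g,r)$ is supported on one component. In a triangle-free component, Theorem 3.6 applies. In a complete multipartite component, the variables of each part enter only through their sum, so a vertex uses at most one variable from each part. ∎

Theorem 3.6 shows that every bilinear form with $0/1$ coefficients is term-generated. Our last example shows that this fails for multilinear forms of high degree.

**Example 4.6.** Let $g=\sum_\sigma\prod_{i=1}^{3N}x_{i,\sigma_i}$, where $\sigma$ ranges over the vectors in $\{0,1\}^{3N}$ with exactly $N$ ones. Assign cost $2$ to each $x_{i,0}$ and cost $1$ to each $x_{i,1}$, and let $C=9N$. Every integer $s\ge0$ satisfies $s\le2^{s-1}$ and $s\le3\cdot2^{(s-3)/2}$. Apply the first bound to the $2N$ factors of cost $2$ and the second to the $N$ factors of cost $1$. Within the budget, each term is then at most $3^N2^{(C-7N)/2}=6^N$.

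The all-ones point is within the budget and has value $\binom{3N}{N}\ge(27/4)^N/(3N+1)$. This exceeds $6^N$ for large $N$, so (3) fails.

## 5 Conclusions

We determined when single terms generate the integer hull of a covering set for every right-hand side, within two classes of polynomials with non-negative coefficients: all quadratics, and all sums of monomials in disjoint variables. Integrality imposes sharp limits on the coefficients, but it still permits products to share variables along any triangle-free graph. For the term-generated quadratics, the convex hull has an explicit description in the original variables and, for rational data, can be separated in polynomial time.

We have not classified polynomials of higher degree whose terms share variables. A first question is to find the largest $d$ for which every $d$-linear form with $0/1$ coefficients is term-generated. Theorem 3.6 shows that $d=2$ has this property, and Example 4.6 shows that it fails in high degree. We do not know whether it holds for $d=3$.

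## References

[1] A. Balog and I. Bárány. The integer hull of the set $\{(x,y)\in\mathbb R^2: xy\ge N\}$. arXiv:2602.06897, 2026.

[2] P. Bennett, S. English, and M. Talanda-Fisher. Weighted Turán problems with applications. arXiv:1809.05028, 2018.

[3] K. Chung, J.-P. P. Richard, and M. Tawarmalani. Lifted inequalities for 0-1 mixed-integer bilinear covering sets. *Mathematical Programming*, 145:403–450, 2014.

[4] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[5] X. Gu, S. S. Dey, and J.-P. P. Richard. Lifting convex inequalities for bipartite bilinear programs. arXiv:2106.12625, 2021.

[6] I. Harjunkoski, T. Westerlund, R. Pörn, and H. Skrifvars. Different transformations for solving non-convex trim-loss problems by MINLP. *European Journal of Operational Research*, 105:594–603, 1998.

[7] L. Khachiyan and L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete & Computational Geometry*, 23:207–224, 2000.

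[8] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[9] H.-J. Oh and B. Yang. On the convexification of a bilinearly constrained set with a common variable. arXiv:2610.16116, 2026.

[10] S. Olariu. Paw-free graphs. *Information Processing Letters*, 28:53–54, 1988.

[11] H. Rahman and A. Mahajan. Facets of a mixed-integer bilinear covering set with bounds on variables. arXiv:1707.06712, 2017.

[12] M. Tawarmalani, J.-P. P. Richard, and K. Chung. Strong valid inequalities for orthogonal disjunctions and polynomial covering sets. Krannert Working Paper 1213, Purdue University, 2008.

[13] M. Tawarmalani, J.-P. P. Richard, and K. Chung. Strong valid inequalities for orthogonal disjunctions and bilinear covering sets. *Mathematical Programming*, 124:481–512, 2010.

[14] F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. In *Proceedings of the 39th ACM Symposium on Theory of Computing*, pages 354–363, 2007.
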